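\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\usepackage{theorem,latexsym}
\usepackage[round]{natbib}

\newcommand\BE{\mathbb{E}}
\newcommand\BR{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand\MISE{\mathrm{MISE}}
\newcommand\dd{\,\mathrm{d}}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
{\theorembodyfont{\rmfamily}\newtheorem{Rem}{Remark}}

\title{Mean integrated squared error for linear processes\\
with cyclical long memory: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

We give a short, self-contained proof of the theorem of \citet{OHP10} on the
mean integrated squared error of the kernel density estimator under cyclical
long memory. The main step is Taylor's formula for a product that joins the
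bivariate characteristic function to the product of its marginals. The argument
needs no rate of decay for the coefficients of the process, and it also removes
the restriction $\alpha<1/3$ on the memory parameter.

\section{Introduction}

A stationary process has cyclical long memory when its spectral density has a
pole at a nonzero frequency. Such models go back to \citet{Hosking} and were
developed by \citet{Gray} and \citet{GL}, among others; see \citet{KPZ} for a
recent account. Their covariances oscillate, and so largely cancel in the
variance of the sample mean. The squared covariances do not cancel. A quadratic
term can therefore govern statistics which, under regular long memory, are
governed by a linear one. \citet{OHP03} showed this for the empirical process.

This paper concerns the kernel estimator of the marginal density $f$,
\[
\tilde f_n(x)=\frac1{nm_n}\sum_{j=1}^nK\Bigl(\frac{x-X_j}{m_n}\Bigr),
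\]
when the observations come from a real linear process
\begin{equation}\label{lin}
X_j=\sum_{k\ge0}b_k\xi_{j-k},\qquad \sum_{k\ge0}b_k^2<\infty .
\end{equation}
The innovations $\xi_j$ are independent, identically distributed and centered,
with finite variance. In the cyclical model, the $b_k$ are the Taylor
coefficients of
\begin{equation}\label{filter}
G(z)=g(z)\prod_{j=-M}^{M}\bigl(1-e^{i\lambda_j}z\bigr)^{(\alpha_j-1)/2},
\qquad M\ge1,
\end{equation}
where
\begin{itemize}
\item $g$ is analytic in the open unit disc with real coefficients, is
continuous on the closed disc, and has no zero on the unit circle;
\item $0=\lambda_0<\lambda_1<\dots<\lambda_M<\pi$, $\lambda_{-j}=-\lambda_j$ and
$\alpha_{-j}=\alpha_j\in(0,1]$.
\end{itemize}
The memory parameter is $\alpha=\min_j\alpha_j$.

Write $\MISE=\int\BE(\tilde f_n(x)-f(x))^2\dd x$, and let $\MISE_0$ be the same
quantity for $n$ independent observations with density $f$. Put
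\[
V_{n,1}=\Var\Bigl(\frac1n\sum_{j=1}^nX_j\Bigr),\qquad
V_{n,2}=\Var\Bigl(\frac1n\sum_{j=1}^nX_j^2\Bigr).
\]
\citet{HH} and \citet{Mi} obtained $\MISE\sim\MISE_0+V_{n,1}\int(f')^2$ for
classes of processes with short or regular long memory.
\citet[Theorem~3.1]{OHP10} found that in the model \eqref{filter}, with
$\alpha<\frac13\wedge\frac{\alpha_0}2$, the formula becomes
\begin{equation}\label{target}
\MISE\sim\MISE_0+\tfrac14V_{n,2}\int(f'')^2 .
\end{equation}
This is the theorem we prove. Their propositions on weak convergence and
confidence bands are not considered here.

Their proof, the only earlier one we know, expands the joint density of
$(X_0,X_h)$ to second order. It adapts the first-order argument of \citet{GKS},
to which it refers for several estimates. The frequencies are cut at
$h^{\epsilon}$, the innovations are divided into three blocks depending on $h$,
logarithms of characteristic functions are expanded on one block, and the
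resulting powers of $h$ are balanced. It also uses the covariance asymptotics of
\citet{GL} and the variance asymptotics of \citet{OHP03}.

None of these steps or results is needed below. We join the characteristic
function of $X_h-X_0$ to its value under independence by a product whose factors
are affine in a parameter $s\in[0,1]$, and we differentiate twice in $s$. The
Cauchy--Schwarz inequality then gives one error bound for all frequencies.

The tools have earlier sources. The Fourier decomposition of the MISE is that of
\citet{HH}, and the factorization of the bivariate characteristic function is
also the starting point of \citet{GKS}. Interpolation between independent and
identical copies is a known route to covariance identities; see \citet{HPS} and
\citet{BGH}. Our linear term is the projection of \citet{Hajek}. Drawing
smoothness from the most recent innovations is standard in the martingale
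approach of \citet{HoH} and \citet{WM}, and \citet{SSX} combine projections with
Fourier transforms for short memory processes.

Section~2 establishes an equivalence for the general process \eqref{lin}, in
which both $V_{n,1}$ and $V_{n,2}$ appear. Section~3 deduces \eqref{target} by
checking that $V_{n,1}=o(V_{n,2})$ in the cyclical model.

\section{Asymptotic error of the kernel estimator for linear processes}

Throughout, $K$ is a real function in $L^1(\BR)\cap L^2(\BR)$ with $\int K=1$,
and $0<m_n\to0$. Every bounded probability density is such a kernel. Let
$\phi(u)=\BE e^{iu\xi_0}$. The smoothness condition is that of \citet{OHP10}:
\begin{itemize}
\item[\textbf{[Z]}] $|\phi(u)|\le C(1+|u|)^{-\delta}$ for all real $u$, with
some $\delta>0$ and $C<\infty$.
\end{itemize}

\begin{Prop}\label{general}
Let $(X_j)$ be given by \eqref{lin}, with infinitely many $b_k\ne0$. If
{\rm[Z]} holds and $\BE\xi_0^4<\infty$, then, as $n\to\infty$,
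\begin{equation}\label{three}
\MISE\sim\Delta_n:=\MISE_0+V_{n,1}\int(f')^2+\tfrac14V_{n,2}\int(f'')^2 .
\end{equation}
\end{Prop}

\noindent\textbf{Proof.}\\
\textit{Notation.} After rescaling and shifting the innovations, we may assume
that $\BE\xi_0^2=1$ and $b_0\neq0$. We write $\hat f(t)=\int e^{itx}f(x)\dd x$,
$\|U\|=(\BE|U|^2)^{1/2}$ and $T=1+|t|$. Covariances are conjugate-linear in the
second argument. Constants $C$ depend only on $(b_k)$, $K$ and the law of
$\xi_0$. Put
\[
r(h)=\sum_{k\ge0}b_kb_{k+h},\qquad
\theta(h)=\Bigl(\sum_{k\ge0}b_k^2b_{k+h}^2\Bigr)^{1/2}.
\]
Since $\sum b_k^2<\infty$, we have $r(h)\to0$ and $\sum_h\theta(h)^2<\infty$.
For a sequence $(x_h)$, let
$A_n[x_h]=\frac2n\sum_{h=1}^{n-1}(1-\frac hn)\operatorname{Re}x_h$. Then every
square integrable stationary sequence $(U_j)$ satisfies
\begin{equation}\label{mean}
\Var\Bigl(\frac1n\sum_{j=1}^nU_j\Bigr)=\frac1n\Var U_0+A_n[\Cov(U_h,U_0)].
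\end{equation}

Fix $H$ such that at least $1+9/\delta$ of the numbers $b_0,\dots,b_{H-1}$ are
nonzero. By [Z], the products
\begin{equation}\label{decay}
\hat f(t)=\prod_{l\ge0}\phi(tb_l),\quad
\psi_k(t)=\prod_{l\ne k}\phi(tb_l),\quad
\Phi_h(t)=\prod_{l<h}\phi(tb_l)
\quad\text{have modulus at most } CT^{-9},
\end{equation}
uniformly in $k\ge0$ and $h\ge H$. In particular $f$ exists, and $\int(f')^2$
and $\int(f'')^2$ are finite and positive. Hence $V_{n,1}$ and $V_{n,2}$ are
$O(\Delta_n)$.

\medskip\noindent\textit{Decomposition.} Let
$\mathrm{d}\mu_n=(2\pi)^{-1}|\hat K(m_nt)|^2\dd t$ and
$\gamma_h(t)=\Cov(e^{itX_h},e^{itX_0})$. The density of $\mu_n$ is uniformly
bounded and tends to $1/(2\pi)$, so
\begin{equation}\label{limit}
\int t^{2p}|\hat f|^2\dd\mu_n\longrightarrow\int(f^{(p)})^2,\qquad p=1,2.
\end{equation}
By Parseval's identity, the integrated variance of $\tilde f_n$ is
$\int\Var(n^{-1}\sum_je^{itX_j})\dd\mu_n$. The bias depends only on the marginal
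law. Thus \eqref{mean} gives
\[
\MISE=\MISE_0+\int A_n[\gamma_h]\dd\mu_n,\qquad
\MISE_0\ge\frac1n\int(1-|\hat f|^2)\dd\mu_n\ge\frac{\int K^2}{nm_n}-\frac Cn .
\]
It follows that $1/(nm_n)=O(\Delta_n)$ and $1/n=o(\Delta_n)$.

The H\'ajek projection of $e^{itX_j}-\hat f(t)$ is the orthogonal series
\[
L_j(t)=\sum_{k\ge0}\psi_k(t)\bigl(e^{itb_k\xi_{j-k}}-\phi(tb_k)\bigr).
\]
Since $\Var e^{iu\xi_0}\le\|e^{iu\xi_0}-1\|^2\le u^2$, we have
$\|L_j(t)\|\le CT^{-8}$. Define $\rho_h$ by
\begin{equation}\label{split}
\gamma_h(t)=\Cov(L_h(t),L_0(t))+\tfrac12r(h)^2t^4|\hat f(t)|^2+\rho_h(t).
\end{equation}
We evaluate the three contributions to $\int A_n[\gamma_h]\dd\mu_n$ with the
next lemma, whose proof follows this one.

\begin{Lem}\label{key}
For all real $t$, all $n\ge1$ and all $h\ge H$,
\begin{gather}
\Bigl\|\frac1n\sum_{j=1}^n\bigl(L_j(t)-it\hat f(t)X_j\bigr)\Bigr\|
\le CT^{-7}n^{-1/2},\label{first}\\
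|\rho_h(t)|\le CT^{-2}\bigl(|r(h)|^3+|r(h)|\theta(h)+\theta(h)^2\bigr).
\label{second}
\end{gather}
\end{Lem}

\noindent\textit{Linear term.} By \eqref{mean} and \eqref{first},
\[
\bigl|A_n[\Cov(L_h(t),L_0(t))]-t^2|\hat f(t)|^2V_{n,1}\bigr|
\le CT^{-14}\Bigl(\frac1n+\sqrt{V_{n,1}/n}\Bigr).
\]
The last factor is $o(\Delta_n)$. By \eqref{limit}, the contribution is
$V_{n,1}\int(f')^2+o(\Delta_n)$.

\medskip\noindent\textit{Quadratic term.} Expanding in the innovations gives
$\Cov(X_h^2,X_0^2)=2r(h)^2+(\BE\xi_0^4-3)\theta(h)^2$. Hence
\begin{equation}\label{squares}
V_{n,2}=2A_n[r(h)^2]+O(1/n).
\end{equation}
By \eqref{limit}, the contribution is $\frac14V_{n,2}\int(f'')^2+o(\Delta_n)$.

\medskip\noindent\textit{Remainder.} Let $\varepsilon>0$. For all but finitely
many $h$, the bracket in \eqref{second} is at most
$2\varepsilon r(h)^2+(1+1/\varepsilon)\theta(h)^2$. So the lags $h\ge H$
contribute at most $C\varepsilon A_n[r(h)^2]+C_\varepsilon/n$ in absolute value.
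Since $A_n[r(h)^2]=O(\Delta_n)$ by \eqref{squares} and $\varepsilon$ is
arbitrary, their contribution is $o(\Delta_n)$.

For $1\le h<H$, the variable $X_h-X_0$ has the independent summand $b_0\xi_h$,
so $|\gamma_h(t)|\le|\phi(tb_0)|+|\hat f(t)|^2$. By \eqref{split}, $\rho_h$ is
then bounded and vanishes at infinity. Dominated convergence gives
\[
\frac1n\int|\rho_h|\dd\mu_n
=\frac1{2\pi nm_n}\int|\hat K(u)|^2\,|\rho_h(u/m_n)|\dd u
=o\Bigl(\frac1{nm_n}\Bigr)=o(\Delta_n).
\]
Adding the contributions, we get $\MISE=\Delta_n+o(\Delta_n)$.\hfill$\square$

\bigskip\noindent\textbf{Proof of Lemma \ref{key}.}
Since $\BE\xi_0^4<\infty$ and centering does not increase the norm, Taylor's
formula for the exponential gives, for all real $u$,
\begin{equation}\label{elem}
|1-\phi(u)|\le|u|,\qquad \|e^{iu\xi_0}-\phi(u)\|\le|u|,\qquad
\|e^{iu\xi_0}-\phi(u)-iu\xi_0\|\le Cu^2 .
\end{equation}
Fix $t$ and put $v_k=tb_k$. As $\hat f(t)=\psi_k(t)\phi(v_k)$, we have
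\[
L_j(t)-it\hat f(t)X_j=\sum_{k\ge0}\psi_k(t)
\bigl\{e^{iv_k\xi_{j-k}}-\phi(v_k)-iv_k\phi(v_k)\xi_{j-k}\bigr\}.
\]
For fixed $k$, the variables in braces are centered and independent as $j$
varies, and their norm is at most $Cv_k^2$ by \eqref{elem}. Their average over
$j$ therefore has norm at most $Cv_k^2n^{-1/2}$. Summing over $k$ and using
\eqref{decay} proves \eqref{first}.

\medskip
For \eqref{second}, fix $h\ge H$ and write $r=r(h)$, $\theta=\theta(h)$ and
$u_k=tb_{k+h}$. For $0\le s\le1$, set
\[
q_k(s)=(1-s)\,\phi(u_k)\phi(-v_k)+s\,\phi(u_k-v_k),\qquad
P(s)=\Phi_h(t)\prod_{k\ge0}q_k(s).
\]
Then $P(0)=|\hat f(t)|^2$ and $P(1)=\BE e^{it(X_h-X_0)}$, so
$\gamma_h(t)=P(1)-P(0)$. Let $P_k$ be the product $P$ with the factor $q_k$
omitted, and $P_{kl}$ the product with both $q_k$ and $q_l$ omitted. Since
$|q_k|\le1$, all of $P$, $P_k$ and $P_{kl}$ are bounded by
$|\Phi_h(t)|\le CT^{-9}$.

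The slope of $q_k$ is $c_k=\Cov(e^{iu_k\xi_0},e^{iv_k\xi_0})$. We compare it
with $a_k=u_kv_k=\Cov(iu_k\xi_0,iv_k\xi_0)$. By \eqref{elem},
\[
|c_k|\le|a_k|,\qquad |c_k-a_k|\le C|a_k|(|u_k|+|v_k|),\qquad
|1-q_k|\le|u_k|+|v_k| .
\]
Hence $c_k=a_kq_k+d_k$, where $|d_k(s)|\le C|a_k|(|u_k|+|v_k|)$. Moreover,
\begin{equation}\label{sums}
a:=\sum_ka_k=t^2r,\qquad \sum_ka_k^2=t^4\theta^2,\qquad
\sum_k|d_k|\le C|t|^3\theta,
\end{equation}
the last by the Cauchy--Schwarz inequality.

Because $\sum_k(|1-q_k(0)|+|c_k|)\le C\sum_k(u_k^2+v_k^2)<\infty$, the product
$P$ converges locally uniformly in $s\in\mathbb{C}$ and may be differentiated
factor by factor. Substituting $c_k=a_kq_k+d_k$, we obtain
\begin{align}
P'&=\sum_kc_kP_k=aP+\sum_kd_kP_k,\label{P1}\\
P''&=\sum_{k\ne l}c_kc_lP_{kl}
=\Bigl(a^2-\sum_ka_k^2\Bigr)P+2\sum_k(a-a_k)d_kP_k+\sum_{k\ne l}d_kd_lP_{kl}.
\nonumber
\end{align}
By \eqref{sums}, which also gives $|a_k|\le t^2\theta$, we have on $[0,1]$
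\[
|P'|\le CT^{-6}(|r|+\theta),\qquad |P''-a^2P|\le CT^{-3}\theta(|r|+\theta).
\]
Finally, $P'(0)=\sum_kc_k\psi_{k+h}(t)\overline{\psi_k(t)}=\Cov(L_h(t),L_0(t))$.
Thus $\rho_h(t)=P(1)-P(0)-P'(0)-\frac12a^2P(0)$, and Taylor's formula yields
\begin{align*}
|\rho_h(t)|&=\Bigl|\int_0^1(1-s)\bigl(P''(s)-a^2P(0)\bigr)\dd s\Bigr|\\
&\le\sup_{[0,1]}|P''-a^2P|+a^2\sup_{[0,1]}|P'|
\le CT^{-2}(\theta+r^2)(|r|+\theta).
\end{align*}
Since $|r|\le r(0)$, this proves \eqref{second}.\hfill$\square$

\section{Asymptotic MISE under cyclical long memory}

Proposition~\ref{general} reduces \eqref{target} to a comparison of two
variances. The following statement contains Theorem~3.1 of \citet{OHP10}, where
it is assumed in addition that $\alpha<1/3$, that $K$ is a bounded symmetric
density and that $nm_n\to\infty$.

\begin{Theo}\label{main}
Let $(X_j)$ be given by \eqref{lin} and \eqref{filter}, with
$\alpha<\alpha_0/2$. If {\rm[Z]} holds and $\BE\xi_0^4<\infty$, then, as
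$n\to\infty$,
\[
\MISE\sim\MISE_0+\frac14\Var\Bigl(\frac1n\sum_{j=1}^n\bigl(X_j^2-\BE X_1^2\bigr)\Bigr)
\int_{\BR}f''(x)^2\dd x .
\]
\end{Theo}

\begin{Rem}
The origin of the threshold $1/3$ can be seen in \eqref{P1}. Replacing $P'(0)$
by $t^2r(h)|\hat f(t)|^2$ at each lag costs $O(T^{-6}\theta(h))$. If
$b_k=O(k^{-(1+\alpha)/2})$, then $\theta(h)=O(h^{-(1+\alpha)/2})$, and this
bound is $o(h^{-2\alpha})$ exactly when $\alpha<1/3$. Estimate \eqref{first}
avoids the loss by making the replacement after averaging.
\end{Rem}

\noindent\textbf{Proof.}
For $|w|=1$ and $0\le\tau\le1$ we have $|1-\tau w|\ge\frac12|1-w|$. The $L^2$
norms of $G$ on the circles $|z|=\tau<1$ are therefore bounded. So
$\sum b_k^2<\infty$, and $(X_j)$ has a spectral density $S(\lambda)$
proportional to $|G(e^{i\lambda})|^2$. Near each $\lambda_j$, it lies between
two positive multiples of $|\lambda-\lambda_j|^{\alpha_j-1}$. As $\alpha<1$, it
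is unbounded, so $G$ is not a polynomial and Proposition~\ref{general} applies.
It remains to show that $V_{n,1}=o(V_{n,2})$.

Let $D_n(\lambda)=|n^{-1}\sum_{k=1}^ne^{ik\lambda}|^2$. On $[-\pi,\pi]$ we have
$D_n(\lambda)\le\min\{1,\pi^2(n\lambda)^{-2}\}$. Treating a fixed neighborhood
of the origin and its complement separately, we get
\[
V_{n,1}=\int_{-\pi}^{\pi}D_n(\lambda)S(\lambda)\dd\lambda
\le C\int_0^\infty\min\{1,(n\lambda)^{-2}\}\lambda^{\alpha_0-1}\dd\lambda+Cn^{-2}
=O(n^{-\alpha_0}).
\]
Now choose $j$ with $\alpha_j=\alpha$. Since
$D_n(\lambda)\ge(\cos1)^2>\frac14$ for $|\lambda|\le1/n$, there is $c>0$ such
that, for large $n$,
\[
\frac1{n^2}\sum_{k,l=1}^nr(|k-l|)^2
=\iint_{[-\pi,\pi]^2}D_n(\lambda-\lambda')S(\lambda)S(\lambda')\dd\lambda\dd\lambda'
\ge\frac14\Bigl(\int_{\lambda_j}^{\lambda_j+1/n}S\Bigr)^2\ge cn^{-2\alpha}.
\]
The left side equals $A_n[r(h)^2]+r(0)^2/n$, so \eqref{squares} gives
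$V_{n,2}\ge2cn^{-2\alpha}-C/n$. Since $2\alpha<\alpha_0\le1$, we conclude that
$V_{n,1}=o(V_{n,2})$. The theorem now follows from \eqref{three}.\hfill$\square$

\end{document}
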